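# Count-Preserving Sparsification of Arbitrary Matroids with Applications to Sampling Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Durfee, Peebles, Peng and Rao showed that about $n^{3/2}$ edges, sampled by leverage scores, preserve the spanning tree count of a graph. Their proof uses negative correlation, which fails in general matroids. There the known bound is about $k^2$ samples for rank $k$.

We show that negative correlation is unnecessary. In every matroid of rank $k$, drawing $O(k^{3/2}/\delta)$ elements independently in proportion to their marginals preserves the weighted number of bases within $1\pm\delta$ with constant probability. The same holds for every distribution on $k$-sets with a log-concave generating polynomial. For $\omega(k^{4/3})$ samples, under a non-degeneracy condition and a mild bound on the size of the ground set, the logarithm of the count is asymptotically normal with an explicit variance. This is a matroid analogue of Janson's theorem on random graphs.

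The distribution of a random basis survives further sparsification than the count does. With $O(k^{5/4}/\sqrt\delta)$ such samples, a random basis of the random sparsifier is within total variation distance $\delta$ of the target. For this sampler, both exponents $3/2$ and $5/4$ are optimal already on complete graphs.

## 1 Introduction

A spectral sparsifier approximates each eigenvalue of a Laplacian, but it may distort their product exponentially. Durfee, Peebles, Peng and Rao [DPPR17] found that about $n^{3/2}$ leverage score samples nevertheless preserve this product, and with it the number of spanning trees.

Their algorithm can be described without matrices. The leverage score of an edge is its probability of lying in a random spanning tree. So in any matroid one can sample elements by their probabilities of lying in a random basis, reweight them, and count the bases that remain. We ask whether the $n^{3/2}$ phenomenon depends on determinants at all.

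The analysis in [DPPR17] does not settle this. It is a second moment calculation based on the inequality $\Pr[F\subseteq T]\le\prod_{e\in F}\Pr[e\in T]$. With $s$ samples, two factors of size $\exp(\Theta(n^2/s))$ must cancel, so losing a constant per element of $F$ raises the bound to $n^2$. In general matroids the inequality fails even for pairs [SW75]. We give a different analysis, which works for all matroids.

### 1.1 Our Results

Let $\mu$ be a distribution on the $k$-subsets of a set $E$ of size $m$. We call $\mu$ *log-concave* if
$$g(z)=\sum_T\mu(T)\prod_{e\in T}z_e$$
is log-concave on the positive orthant. The uniform distribution on the bases of any matroid is log-concave, as are its weighted versions [AOV18, BH20].

Write $\tau_e=\Pr_\mu[e\in T]$. For a positive probability vector $p$ on $E$, put
$$h_e=\frac{\tau_e}{kp_e},\qquad \epsilon^2=\sum_e p_e(h_e-1)^2 .$$
Sampling by exact marginals corresponds to $\epsilon=0$. We take $p$ as given and study the number of samples.

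> **Sparsify$(\mu,p,s)$**
>
> 1. Draw $x_1,\dots,x_s$ independently from $p$.
> 2. Give each $k$-set $I\subseteq[s]$ the weight $\mu(\{x_i:i\in I\})\prod_{i\in I}p_{x_i}^{-1}$. This is zero if an element repeats.

Let $Z(x)$ be the total weight, and let
$$\widehat Z=Z(x)/(s)_k,\qquad (s)_k=s(s-1)\cdots(s-k+1).$$
Then $\mathbb E\widehat Z=1$. For spanning trees this is the sparsifier of [DPPR17], and $\widehat Z$ is the ratio of the two tree counts up to a deterministic rescaling.

**Theorem 1.1.** Let $\mu$ be log-concave, and let $h_e\le2$ for all $e$. For all $s\ge k$ and $0<\delta<1$,
$$\Pr\big[|\widehat Z-1|>\delta\big]=O\left(\frac1{\delta^2}\Big(\frac{\epsilon^2k^2}{s}+\frac{k^3}{s^2}\Big)\right).$$

This matches the guarantee of [DPPR17] for graphs. If a matroid has a transitive automorphism group, then uniform sampling has $\epsilon=0$. For example, the number of minimally rigid spanning subgraphs among $\omega(n^{3/2})$ independent uniform edges of $K_n$ is concentrated, in any fixed dimension.

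The fluctuations of $\widehat Z$ are governed by pair correlations. Put $\kappa(e,e)=1$, and for $e\ne e'$ put
$$\kappa(e,e')=1-\frac{\Pr_\mu[e,e'\in T]}{\tau_e\tau_{e'}}.$$
Let $\chi=\sum_{e,e'}\tau_e\tau_{e'}\kappa(e,e')^2-1$. We will see that $0\le\chi\le k-1$.

**Theorem 1.2.** Consider a sequence of log-concave distributions with positive marginals, sampled with $p=\tau/k$. Suppose that $k\to\infty$, $\chi=\Omega(k)$, $s=\omega(k^{4/3})$ and $\log m=o(s/k)$. Put $\sigma^2=\chi k^2/(2s^2)$. Then, for some deterministic $\beta=(1+o(1))\sigma^2/2$,
$$\frac{\log\widehat Z+\beta}{\sigma}\ \longrightarrow\ \mathcal N(0,1)\quad\text{in distribution}.$$

Under these hypotheses the count is preserved if and only if $s=\omega(k^{3/2})$. For spanning trees of $K_n$, the kernel $\kappa$ equals $1/4$ on adjacent edges and $0$ on disjoint edges. Hence $\chi\sim n/4$ and $\sigma^2\sim n^3/(8s^2)$.

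Now let $\mu_x$ be the distribution on sets $I$ proportional to their weights. Draw $x$, then draw $I\sim\mu_x$, and output $\{x_i:i\in I\}$. If $Z(x)=0$, output a failure symbol. Let $\widetilde\mu$ be the law of the output.

**Theorem 1.3.** Let $\mu$ be log-concave, and let $h_e\le 2$ for all $e$. For all $s\ge k$,
$$d_{TV}(\widetilde\mu,\mu)=O\left(\frac{\epsilon k^{3/2}}{s}+\frac{k^{5/2}}{s^2}\right).$$

**Theorem 1.4.** Let $\mu$ be the uniform spanning tree of $K_n$, and let $p$ be uniform. If $s=\omega(n\log n)$ and $s=o(n^{5/4})$, then $d_{TV}(\widetilde\mu,\mu)\to1$.

### 1.2 Prior Work

#### 1.2.1 Spanning Tree Counts

Janson [Jan94] proved limit laws for the number of spanning trees of a random graph with a prescribed number of edges. The limit is log-normal at $\Theta(n^{3/2})$ edges. The same scale is the threshold for detecting a planted spanning tree [AALRS26].

The paper [DPPR17] extended Janson's variance bound to all weighted graphs. Its sparsifier underlies later counting algorithms [CGP+18, LY26]. Li and Yang [LY26] also showed that, for graphs, an averaged error in the leverage scores suffices. Our parameter $\epsilon$ is of that kind.

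#### 1.2.2 Sparsification of Matroids

Anari and Dereziński [AD20] studied the same reweighted sample for log-concave distributions. They proved a pointwise upper bound on $Z(x)$, which gives concentration at about $k^2$ samples; see also [ADVY22]. Liu, Peng and Yang [LPY25] record the resulting gap between $k^2$ for matroids and $n^{3/2}$ for graphs. Theorem 1.1 closes it.

#### 1.2.3 Sampling from a Sparsifier

For spanning trees, [DPPR17] bounds $d_{TV}(\widetilde\mu,\mu)$ by the standard deviation of $\widehat Z$. That argument needs about $n^{3/2}$ samples with exact scores, and about $n^2$ with constant-factor scores. Theorem 1.3 gives $n^{5/4}$ and $n^{3/2}$.

Other samplers add a correction step. Dereziński [Der19] uses rejection, for determinantal processes. Anari, Liu and Vuong [ALV22] use a Markov chain on polylogarithmically many sets of size $\widetilde O(k)$, for strongly Rayleigh distributions.

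From [ALV22] we take the idea of tracking marginals while random elements are deleted. Their analysis is for negatively correlated distributions, and we need a substitute for that property. Our use of second differences is in the spirit of second order Poincaré inequalities [Cha09].

### 1.3 Organization

Section 2 lists the known facts we use, and Section 3 outlines the argument. Section 4 proves covariance bounds, which Section 5 uses to control the marginals of the sparsifier. Section 6 proves Theorems 1.1 and 1.3. Sections 7 and 8 prove Theorems 1.2 and 1.4.

## 2 Background

We write $A\lesssim B$ for $A=O(B)$ with an absolute constant. The $L^2$ norm of a random variable is $\|\cdot\|_2$.

### 2.1 Log-Concave Distributions

Log-concavity is preserved by reweighting elements, by replacing an element with parallel copies, and by conditioning on the presence or absence of an element [ALOV19, BH20]. In particular $\mu_x$ is log-concave whenever $Z(x)>0$.

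**Fact 2.1** ([ALOV19]). Let $I$ be a random $k$-set with a log-concave law. For any function $f$ on $k$-sets and any function $f'$ on $(k-1)$-sets,
$$\operatorname{Var}f\le\mathbb E\sum_{i\in I}\big(f(I)-f'(I\setminus i)\big)^2 .$$

The right side is smallest when $f'$ is the conditional mean of $f$. In that case the inequality says that the down-up walk has spectral gap at least $1/k$.

### 2.2 Functions of Independent Samples

Let $x$ have $s$ independent coordinates, and let $x^{-j}$ be $x$ with coordinate $j$ deleted. Let $F$ be a function of $x$, and let $F^{(j)}$ be any function of $x^{-j}$.

**Fact 2.2** (Efron–Stein; see [BLM13, Theorem 3.1]). $\operatorname{Var}F\le\mathbb E\sum_j(F-F^{(j)})^2$.

**Lemma 2.3.** Let $F$ and all $F^{(j)}$ take values in $[0,1]$. Suppose that, outside an event $B$,
$$\max_j|F-F^{(j)}|\le w\qquad\text{and}\qquad\sum_j(F-F^{(j)})^2\le w.$$
If $0<\lambda\le1/w$ and $s\exp(2\lambda)\Pr[B]\le w$, then
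$$\Pr[F\ge\mathbb EF+u]\le\exp(-\lambda u+2w\lambda^2).$$

This is a routine use of the entropy method, given in Appendix A.

**Fact 2.4** (Hall [Hal84]). For each $s$, let $x_1,\dots,x_s$ be i.i.d., and let $H$ be a bounded symmetric kernel with $\mathbb E[H(x_1,x_2)\mid x_1]=0$. Put $G(a,b)=\mathbb E[H(x_1,a)H(x_1,b)]$. If
$$\frac{\mathbb EG^2+s^{-1}\mathbb EH^4}{(\mathbb EH^2)^2}\to0,$$
then $\sum_{i<j}H(x_i,x_j)$, divided by its standard deviation, converges to $\mathcal N(0,1)$.

## 3 Sketch of the Results

A very long sample reproduces $\mu$. We start from one and delete coordinates one at a time.

Let $\theta_j$ be the marginal of index $j$ in $\mu_x$. These marginals have average $t=k/s$. Deleting $j$ multiplies $\widehat Z$ by $(1-\theta_j)/(1-t)$. With exact marginals we show that $\mathbb E(\theta_j-t)^2\lesssim t^3$, so $\log\widehat Z$ has variance about $st^3=k^3/s^2$.

For the distribution, fix a bounded test function $f$, and let $f_j$ be its covariance with the event $j\in I$. A random deletion changes the mean of $f$ by about
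$$-\frac1s\sum_jf_j(\theta_j-t).$$
Applying Cauchy–Schwarz directly would require $k^{4/3}$ samples. However, $f_j$ is mostly determined by $x_j$, while $\theta_j-t$ is mostly determined by the other coordinates. This gains a factor $\sqrt t$ and leads to $k^{5/4}$.

Both arguments need all marginals to remain $O(t)$. Without negative correlation, deleting an element can move a marginal in either direction, and no matrix concentration inequality is available. We treat each marginal as one more test function. A bound at all larger lengths then controls its mean at the current length, and concentration closes the induction.

## 4 Covariance Bounds

In this section $I$ has an arbitrary log-concave law. Write
$$\xi_i=\mathbf 1[i\in I],\qquad\theta_i=\mathbb E\xi_i,\qquad\bar\xi_i=\xi_i-\theta_i,\qquad C_{ij}=\mathbb E\bar\xi_i\bar\xi_j,\qquad C_{ijl}=\mathbb E\bar\xi_i\bar\xi_j\bar\xi_l.$$
Indices with $\theta_i=0$ are discarded. The first lemma collects standard consequences of log-concavity. Part (b) is the factor-two correlation bound; see [HSW22].

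**Lemma 4.1.**

(a) $\operatorname{Var}\big(\sum_ia_i\xi_i\big)\le\sum_i\theta_ia_i^2$ for all real $a_i$.

(b) $|C_{ij}|\le\theta_i\theta_j$ for $i\ne j$.

(c) $\sum_{j\ne i}C_{ij}^2/\theta_j\le\theta_i^2$.

*Proof.* Let $\Theta=\operatorname{diag}(\theta)$. The matrix $K=\Theta-C$ is the negative Hessian, at $\mathbf 1$, of the logarithm of the generating polynomial. Thus $K\succeq0$, which is (a). Since $K_{ii}=\theta_i^2$, its $2\times2$ minors give (b).

Since also $C\succeq0$, the matrix $M=\Theta^{-1/2}K\Theta^{-1/2}$ has spectrum in $[0,1]$. Then $(M^2)_{ii}\le M_{ii}$ gives (c). ∎

In terms of $\theta^i_j=\Pr[j\in I\mid i\in I]$ for $j\neq i$, parts (b) and (c) read
$$|\theta^i_j-\theta_j|\le\theta_j,\qquad\sum_{j\ne i}\frac{(\theta^i_j-\theta_j)^2}{\theta_j}\le1.\tag{1}$$

For a function $f$ of $I$, put $f_i=\operatorname{Cov}(f,\xi_i)$ and $f_{ij}=\operatorname{Cov}(f,\bar\xi_i\bar\xi_j)$. Conditioning on $j\notin I$ has density $1-\bar\xi_j/(1-\theta_j)$. It therefore changes $\mathbb Ef$ and $f_i$ by
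$$\Delta_j\mathbb Ef=-\frac{f_j}{1-\theta_j},\qquad\Delta_jf_i=-\frac{f_{ij}}{1-\theta_j}-\frac{f_jC_{ij}}{(1-\theta_j)^2}.\tag{2}$$

**Lemma 4.2.** Let $\theta_j\le\eta\le1/2$ for all $j$ in a set $J$. With all indices ranging over $J$,
$$\sum_if_i^2\le\eta\operatorname{Var}f,\qquad\sum_{i\ne j}f_{ij}^2\le12\eta^2\operatorname{Var}f,\qquad\sum_{i\ne j}(\Delta_jf_i)^2\lesssim\eta^2\operatorname{Var}f .$$

*Proof.* We have $\sum f_i^2=\operatorname{Cov}(f,\sum f_i\xi_i)$. Cauchy–Schwarz and Lemma 4.1(a) give the first bound.

For the second, let $Q=\sum_{i\ne j}f_{ij}\bar\xi_i\bar\xi_j$. Evaluate the same polynomial on $(k-1)$-sets. Fact 2.1 gives
$$\operatorname{Var}Q\le4\sum_i\theta_i\,\mathbb E\Big[\Big(\sum_{j\ne i}f_{ij}\bar\xi_j\Big)^2\ \Big|\ i\in I\Big].$$
The inner sum has conditional variance at most $2\sum_j\theta_jf_{ij}^2$, by (1) and Lemma 4.1(a) for the conditional law. Its squared conditional mean is at most $\sum_j\theta_jf_{ij}^2$, by (1) and Cauchy–Schwarz. Hence $\operatorname{Var}Q\le12\eta^2\sum f_{ij}^2$. Now apply Cauchy–Schwarz to $\sum f_{ij}^2=\operatorname{Cov}(f,Q)$.

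The third bound follows from (2), the first two bounds, and $\sum_{i\in J\setminus j}C_{ij}^2\le\eta^3$. ∎

Taking $f=\xi_i$ bounds the sum in the next lemma by $O(\eta^3)$. Section 7 needs one more factor of $\eta$.

**Lemma 4.3.** Suppose all marginals are at most $\eta\le1/4$. Then for each $i$ we have $\sum_{j,l}C_{ijl}^2\lesssim\eta^4$, where the sum is over $j,l$ with $i,j,l$ distinct.

*Proof.* Let $C^1$ and $C^0$ be the covariance matrices given $\xi_i=1$ and $\xi_i=0$. Let $\gamma$ be the difference of the two conditional mean vectors. Then
$$C_{ij}=\theta_i(1-\theta_i)\gamma_j,\qquad C_{ijl}=\theta_i(1-\theta_i)\big[C^1_{jl}-C^0_{jl}+(1-2\theta_i)\gamma_j\gamma_l\big].$$

Reweight $i$ so that its marginal is $1/2$. This does not change $C^1$, $C^0$ or $\gamma$, and the other marginals remain at most $2\eta$. Lemma 4.2 for the reweighted law, with $f=\xi_i$, gives
$$\sum_{j\ne i}\gamma_j^2\lesssim\eta,\qquad\sum_{j,l}(C^1_{jl}-C^0_{jl})^2\lesssim\eta^2.$$
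Substitute these into the formula for the original law. ∎

## 5 Marginals of the Sparsifier

Here we assume only that $h_e\le4$. Write $t=t_s=k/s$. Call a length $s$ *admissible* if
$$\sqrt k\,(\epsilon t+t^2)\le c_0\qquad\text{and}\qquad t\log(3m)\le c_0,$$
where $c_0$ is a small absolute constant, chosen last. If $s$ is admissible, then so is every larger length. Also $t\le\sqrt{c_0}$ and $s\le t^{-5}$.

We have $Z(x)=g(z)$, where $z_e=|\{j:x_j=e\}|/p_e$. For every $e\in E$, sampled or not, define
$$r_e(x)=\frac{\partial_eg(z)}{p_e\,g(z)},\qquad R(x)=\max_er_e(x).$$
The marginals of $\mu_x$ satisfy
$$\theta_j(x)=r_{x_j}(x)\le r_{x_j}(x^{-j}).$$
Deleting coordinate $j$ conditions $\mu_x$ on $j\notin I$. For a function $f$ on $k$-subsets of $E$, write $\mu_x(f)$ for the mean of $f(\{x_i:i\in I\})$. When $Z(x)=0$, we set $r_e=\infty$, and set all means and covariances under $\mu_x$ to zero.

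Call $x$ *good* if $R(x)\le150t$. Finally, let
$$b_s=\big\|\mathbb E[\theta_1\mid x_1]-t\big\|_2.$$

**Theorem 5.1.** There is an absolute constant $c_1>0$ such that, for every admissible $s$:

1. $\Pr[x\text{ is not good}]\le\exp(-c_1/t)$.
2. $b_s\lesssim\epsilon t+t^2$ and $\mathbb E(\theta_1-t)^2\lesssim\epsilon^2t^2+t^3$.
3. $|\mathbb E\mu_x(f)-\mu(f)|\lesssim\sqrt k(\epsilon t+t^2)$ for every $f$ with values in $[0,1]$.

Call an admissible $s$ *safe* if item 1 holds at every length $\ell\ge s$. We write $\mathrm{negl}$ for a quantity that is $O_A(s^{-A})$ for every fixed $A$.

At a safe length, samples that are not good contribute $\mathrm{negl}$ to the expectation of any polynomially bounded quantity, because $s\le t^{-5}$. Such terms remain negligible after taking square roots or summing over larger lengths. We drop them when a stated bound absorbs them.

### 5.1 From Constant Probability to High Probability

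**Lemma 5.2.** Let $Z(x)>0$. If $\theta_j\le1/2$, then
$$r_e(x^{-j})=(1+u_{ej})\,r_e(x)\qquad\text{with }|u_{ej}|\le2\theta_j.$$
If $\theta_j\le 1/2$ for all $j$, then $\sum_ju_{ej}^2\le4\max_j\theta_j$.

*Proof.* If $r_e(x)=0$, take $u_{ej}=0$. Otherwise adjoin an index $*$, which is a copy of $e$ with weight $w/p_e$. The sets containing $*$ have total weight $w\,r_e(x)Z(x)$.

Let $\theta_j^*$ be the marginal of $j$ given $*\in I$. It does not depend on $w$. Deleting $j$ multiplies $r_e$ by $(1-\theta^*_j)/(1-\theta_j)$, so
$$u_{ej}=\frac{\theta_j-\theta_j^*}{1-\theta_j}.$$
Apply (1) with $i=*$ and let $w\to0$. This gives
$$|\theta_j^*-\theta_j|\le\theta_j,\qquad\sum_j(\theta_j^*-\theta_j)^2\le\max_j\theta_j,\tag{3}$$
and both claims follow. ∎

**Lemma 5.3.** If $s$ is admissible and $\Pr[R\le18t]\ge3/4$, then item 1 holds at length $s$.

*Proof.* Let $q=\log(3m)$ and $N=(\sum_er_e^q)^{1/q}$, so that $R\le N\le\exp(1)R$. Let $F(x)$ be $\log(N(x)/50t)$, clipped to $[0,1]$. Let $F^{(j)}=F(x^{-j})$, with the same value of $t$. The hypothesis gives $\mathbb EF\le1/4$. If $F<1$, then $x$ is good.

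Suppose first that $N(x)\le300t$. Then $q|u_{ej}|\le1/2$, and
$$\big(N(x^{-j})/N(x)\big)^q=\sum_e\pi_e(1+u_{ej})^q$$
for the probability vector $\pi_e=(r_e/N)^q$. Hence $|F-F^{(j)}|\le4\sum_e\pi_e|u_{ej}|$. By Lemma 5.2 and Jensen's inequality, the maximum and the sum of squares of these differences are both $O(t)$.

Suppose next that $N(x)>300t$. Then $N(x^{-j})>150t$ for every $j$. Indeed, otherwise $\theta_j\le r_{x_j}(x^{-j})\le1/4$, and Lemma 5.2 gives $N(x)\le2N(x^{-j})\le 300t$. So $F=F^{(j)}=1$ in this case.

Apply Lemma 2.3 with $B=\emptyset$, $w=\Theta(t)$, $\lambda=1/(8w)$ and $u=3/4$. This also fixes $c_1$. ∎

### 5.2 The Bias of a Random Deletion

Put
$$\omega(\theta)=\frac1{1-\min(\theta,1/2)},\qquad a_j=\omega(\theta_j)-\omega(t).$$

**Lemma 5.4.** Let $s$ be safe. Let numbers $f_j(x)$, with $|f_j|\le k$, be defined for samples of lengths $s$ and $s-1$, equivariantly under permutations of the coordinates. Suppose that
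$$\mathbb E\Big[\mathbf 1_{\rm good}\sum_jf_j^2\Big]\le\alpha^2t,\qquad\mathbb E\Big[\mathbf 1_{\rm good}\sum_{i\ne j}\big(f_i(x^{-j})-f_i(x)\big)^2\Big]\le\alpha^2t^2 .$$
Then
$$\Big|\mathbb E\Big[\mathbf 1_{\rm good}\sum_jf_ja_j\Big]\Big|\lesssim\alpha\sqrt k\,(b_s+t^2)+\mathrm{negl}.$$

*Proof.* Up to a negligible term, the expectation equals
$$s\,\mathbb E[f_1a_1]=s\,\mathbb E\operatorname{Cov}(f_1,a_1\mid x_1)+s\,\mathbb E\big[\mathbb E[f_1\mid x_1]\,\mathbb E[a_1\mid x_1]\big].$$

On good samples, (2) and Lemma 4.1(c) give $\sum_{j\ne1}(\theta_1(x^{-j})-\theta_1(x))^2\lesssim t^3$. The function $\omega$ is Lipschitz. So Fact 2.2, applied conditionally on $x_1$, gives
$$\mathbb E\operatorname{Var}(\theta_1\mid x_1)\lesssim t^3,\qquad\mathbb E\operatorname{Var}(a_1\mid x_1)\lesssim t^3.\tag{4}$$
It also gives $\mathbb E\operatorname{Var}(f_1\mid x_1)\le\alpha^2t^2/s+\mathrm{negl}$. By Cauchy–Schwarz and $st=k$, the first term is $O(\alpha\sqrt k\,t^2)+\mathrm{negl}$.

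On good samples $a_1=\theta_1-t+O(t^2)$, so $\|\mathbb E[a_1\mid x_1]\|_2\lesssim b_s+t^2$. Also $\|f_1\|_2\le\alpha\sqrt{t/s}+\mathrm{negl}$. Cauchy–Schwarz bounds the second term. ∎

**Lemma 5.5.** Items 2 and 3 hold at every safe length $s$.

*Proof.* Let $|f|\le k$, and suppose that $\mathbb E[\mathbf 1_{\rm good}\operatorname{Var}_{\mu_x}f]\le\alpha^2$ at every length $\ell>s$. Let $f_j=\operatorname{Cov}_{\mu_x}(f,\xi_j)$. These covariances sum to zero, since $|I|$ is constant. For good $x$ of length $\ell$, equation (2) therefore gives
$$\frac1\ell\sum_j\mu_{x^{-j}}(f)-\mu_x(f)=-\frac1\ell\sum_jf_ja_j .$$
Lemma 4.2 verifies the hypotheses of Lemma 5.4, with $O(\alpha)$ in place of $\alpha$.

As $\ell\to\infty$ we have $z/\ell\to\mathbf 1$, so $\mathbb E\mu_x(f)\to\mu(f)$. Telescoping down to length $s$ gives
$$|\mathbb E\mu_x(f)-\mu(f)|\lesssim\alpha\sqrt k\sum_{\ell>s}\frac{b_\ell+t_\ell^2}{\ell}+\mathrm{negl}.\tag{5}$$

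Safety gives the crude bound $b_\ell\lesssim t_\ell$. To improve it, define $\phi(e)=\mathbb E[\theta_1\mid x_1=e]-t$ at length $s$, and take $f(T)=\sum_{e\in T}\phi(e)$. By Lemma 4.1(a) we may use $\alpha^2=150kb_s^2$. Then
$$b_s^2=\mathbb E[(\theta_1-t)\phi(x_1)]=t\sum_ep_e(h_e-1)\phi(e)+\frac{\mathbb E\mu_x(f)-\mu(f)}s\lesssim(\epsilon t+t^2)\,b_s+\mathrm{negl}.$$

So $b_s\lesssim\epsilon t+t^2$, and (4) completes item 2. The same bound holds at all larger lengths. Substituting it into (5), with $\alpha=1$, gives item 3. ∎

### 5.3 Closing the Induction

**Lemma 5.6.** If $s$ is safe, then $\Pr[R\le9t]\ge3/4$ at length $s$.

*Proof.* Fix $e$, and let
$$V_\ell(x)=\frac{r_e(x)}{t_\ell+r_e(x)},$$
interpreted as $1$ when $Z(x)=0$. Its mean at length $\ell$ tends to $h_e/(1+h_e)\le4/5$ as $\ell\to\infty$.

Let $x$ be good of length $\ell>s$, and write $V=V_\ell(x)$. Adjoin a copy $*$ of $e$ with weight $1/(t_\ell p_e)$. In the enlarged distribution, $*$ has marginal $V$, and $j$ has marginal
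$$\theta_j^+=(1-V)\theta_j+V\theta_j^*.$$
By (3), we have $\theta_j^+\le2\theta_j$ and $\sum_j(\theta_j^+-\theta_j)^2\lesssim t_\ell$.

Let $f_j=\operatorname{Cov}(\xi_*,\xi_j)$ in the enlarged distribution. Define $f_i(x^{-j})$ using the same weight on $*$. By Lemma 4.2, these numbers satisfy the hypotheses of Lemma 5.4 with $\alpha=O(1)$. They also satisfy
$$\sum_jf_j=-V(1-V),\qquad\sum_jf_j^2\lesssim t_\ell.$$
So (2) and Cauchy–Schwarz give
$$\frac1\ell\sum_jV_\ell(x^{-j})-V=-\frac1\ell\sum_j\frac{f_j}{1-\theta_j^+}=\frac1\ell\Big(V(1-V)-\sum_jf_ja_j+O(t_\ell)\Big).$$

The change from $t_\ell$ to $t_{\ell-1}$ cancels the leading term. Since $V_\ell(x^{-j})=V+O(t_\ell)$,
$$V_{\ell-1}(x^{-j})-V_\ell(x^{-j})=-\frac{V(1-V)+O(t_\ell)}\ell .$$
By Lemmas 5.4 and 5.5, the means at lengths $\ell$ and $\ell-1$ differ by
$$O\big(t_\ell+\sqrt k(\epsilon t_\ell+t_\ell^2)\big)/\ell.$$
These differences sum to $O(\sqrt{c_0})$. Thus $\mathbb EV_s\le0.85$ when $c_0$ is small.

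Now apply Lemma 2.3 to $V_s$, with $B$ the event that $x$ is not good. Lemma 5.2 allows $w=\Theta(t)$. Take $\lambda=c_2/t$, where the constant $c_2\le c_1/4$ is small enough that $2w\lambda\le1/40$. The condition on $\Pr[B]$ holds because $s\le t^{-5}$ and $t$ is small. We obtain
$$\Pr[r_e>9t]=\Pr[V_s>0.9]\le\exp\big(-c_2/(40t)\big).$$
Since $t\log(3m)\le c_0$, a union bound over $e$ finishes the proof. ∎

*Proof of Theorem 5.1.* As $s\to\infty$, the ratio $R/t$ tends to $\max_eh_e\le4$ in probability. By Lemma 5.3, all sufficiently large lengths are safe.

Suppose $s$ is safe and $s-1$ is admissible. Lemmas 5.6 and 5.2 give $R(x^{-s})\le18t_{s-1}$ with probability at least $3/4$. By Lemma 5.3, $s-1$ is safe. Hence every admissible length is safe, and Lemma 5.5 applies. ∎

## 6 Counting and Sampling Bases

### 6.1 Admissible Lengths

**Lemma 6.1.** The conclusions of Theorems 1.1 and 1.3 hold if $h_e\le4$ for all $e$ and $s$ is admissible.

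*Proof.* The total variation bound is Theorem 5.1(3), applied to indicator functions.

For the count, concavity of $\log g$ and Euler's identity give
$$\log g(z/s)\le\sum_e\tau_e\Big(\frac{z_e}s-1\Big)\le3k,\qquad k\log\frac s{150}\le\log g(z)+\frac s{150}\sum_ep_er_e-k .$$
Since $(s)_k\ge s^k\exp(-k)$, the first inequality shows that always $\widehat Z\le\exp(4k)$. The second shows that $\widehat Z\ge150^{-k}$ on good samples.

Put $F=\max(\log\widehat Z,-10k)$, so that $|F|\le10k$. For good $x$, the truncation is inactive at both $x$ and $x^{-j}$. Therefore
$$F(x^{-j})-F(x)=\log\frac{1-\theta_j}{1-t}=-\frac{\theta_j-t}{1-t}-\Big(\frac12+O(t)\Big)(\theta_j-t)^2.\tag{6}$$
The linear terms sum to zero over $j$. Also $\mathbb EF\to0$ as the length grows. Writing $\mathbb E_\ell$ for expectation at length $\ell$, we obtain
$$\mathbb E_sF=-\sum_{\ell>s}\Big(\frac12+O(t_\ell)\Big)\mathbb E_\ell(\theta_1-t_\ell)^2+\mathrm{negl}.\tag{7}$$

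Let $v=\epsilon^2k^2/s+k^3/s^2$. We may assume $v\le1$. By Theorem 5.1(2) and (7), $|\mathbb EF|\lesssim v$. By (6) and Fact 2.2, $\operatorname{Var}F\lesssim v$. Finally, $|\widehat Z-1|>\delta$ implies $|F|\ge\delta/2$, so Markov's inequality for $F^2$ gives the claim. ∎

### 6.2 Removing the Dependence on the Ground Set

Admissibility involves $\log m$. We remove it by first passing to a sample of polynomial size, for which a crude estimate is enough. The following lemma is proved in Appendix A.

**Lemma 6.2.** Let $h_e\le2$, and let $X$ be a sample of length $S\ge k^2$. Put $L=\sum_j|\theta_j(X)-kh_{X_j}/S|$. Then
$$\mathbb E|\widehat Z(X)-1|\lesssim k/\sqrt S,\qquad\mathbb EL\lesssim k^2/\sqrt S.$$

*Proof of Theorems 1.1 and 1.3.* Both statements are trivial unless $\sqrt k(\epsilon t+t^2)$ is smaller than a constant of our choice. So we may assume that $t$ is small, $s$ is large and $s\le t^{-5}$. In Theorem 1.1 we may also assume $\delta\ge1/s$.

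Take $S=s^{40}$. By Lemma 6.2 and Chebyshev's inequality, with probability $1-O(s^{-9})$,
$$L\le s^{-9},\qquad|\widehat Z(X)-1|\le s^{-9},\qquad\frac1S\sum_j(h_{X_j}-1)^2\le\epsilon^2+s^{-9}.$$
Fix such an $X$. We apply Lemma 6.1 to $\mu_X$, on the ground set $[S]$, with sampling probabilities
$$p'_j=\frac1\nu\max\Big(\frac1S,\frac{\theta_j(X)}{3k}\Big),$$
where $\nu$ is the normalizing constant.

Let $J=\{j:\theta_j(X)>3k/S\}$. Then $\sum_{j\in J}\theta_j(X)\le3L$. Hence $p'(J)\le L/k$ and $1\le\nu\le1+L/k$. The new ratios satisfy $h'_j\le3\nu\le4$. Outside $J$ they equal $\nu S\theta_j(X)/k$, so
$$\frac1S\sum_{j\notin J}|h'_j-h_{X_j}|\lesssim L/k.$$
It follows that $\epsilon'^2\le\epsilon^2+O(s^{-9})$. Moreover $t\log(3S)\lesssim t\log(1/t)$. So $s$ is admissible for $(\mu_X,p')$.

Couple $s$ draws from $p'$ with $s$ uniform draws from $[S]$. With probability $1-O(s^{-8})$, the two sequences agree, have no repeats, and avoid $J$. Let $x$ be the corresponding subsequence of $X$. On this event, sparsifying $\mu_X$ gives exactly $\mu_x$. Its normalized count $\widehat Z'$ satisfies
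$$\widehat Z(x)=\widehat Z'\cdot\widehat Z(X)\cdot\frac{(S)_k}{(S\nu)^k}=\big(1+O(s^{-9})\big)\widehat Z'.$$
Averaged over $X$, a subsequence at distinct uniform positions is an independent sample from $p$. This proves Theorem 1.1.

For Theorem 1.3, note that $\mathbb E[\widehat Z(X)\mu_X(f)]=\mu(f)$ for every $f$. So the output law at length $S$ is within $\mathbb E|\widehat Z(X)-1|$ of $\mu$. Combine this with the coupling and Lemma 6.1. The extra errors are $O(s^{-4})$ and are absorbed. ∎

## 7 The Limit Law of the Count

In this section $p=\tau/k$ and $s$ is admissible. Put $\zeta=\sqrt t+\sqrt k\,t^{3/2}$.

The matrix $M$ from the proof of Lemma 4.1, formed for $\mu$, has entries $\sqrt{\tau_e\tau_{e'}}\,\kappa(e,e')$ and trace $k$. Also $\sum_{e'}p_{e'}\kappa(e,e')=1/k$ for every $e$. So the kernel
$$H=\kappa-1/k$$
has conditional mean zero. It satisfies $|H|\le2$ and $\mathbb EH^2=\chi/k^2$, where $\chi=\operatorname{tr}M^2-1\le k-1$. Its operator norm on $L^2(p)$ is at most $1/k$.

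We first show that the sparsifier inherits the pair correlations of $\mu$. Covariances below are taken under $\mu_x$.

**Lemma 7.1.** $\big\|t^{-2}C_{12}+\kappa(x_1,x_2)\big\|_2\lesssim\zeta/\sqrt k$.

*Proof.* Take an infinite sample, and let $Y_\ell=t_\ell^{-2}C_{12}(x_1,\dots,x_\ell)$. The law of large numbers gives $Y_\ell\to-\kappa(x_1,x_2)$ almost surely. The convergence also holds in $L^2$, since $Y_\ell=O(1)$ on good samples and the other samples are negligible.

Let $\mathcal F_\ell$ be generated by $x_1$, $x_2$, the multiset $\{x_3,\dots,x_\ell\}$, and all later coordinates. Given $\mathcal F_\ell$, passing to length $\ell-1$ deletes a uniform index $l\in\{3,\dots,\ell\}$. On good samples, (2) gives
$$t_\ell^2\,Y_{\ell-1}=\Big(1-\frac1\ell\Big)^2\Big(C_{12}-\frac{C_{12l}}{1-\theta_l}-\frac{C_{1l}C_{2l}}{(1-\theta_l)^2}\Big).$$
Lemmas 4.1 and 4.3, with exchangeability, give
$$\|C_{12}\|_2\lesssim t_\ell^2/\sqrt k,\qquad\|C_{123}\|_2\lesssim t_\ell^2/\ell,\qquad\|C_{13}C_{23}\|_2\lesssim t_\ell^3/\ell .$$
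Hence $\|Y_{\ell-1}-Y_\ell\|_2\lesssim1/\ell$.

For the conditional mean, use $1/(1-\theta_l)=\omega(t_\ell)+a_l$ and
$$\sum_{l\ge3}C_{12l}=-(2-2\theta_1-2\theta_2)\,C_{12}.$$
The leading term cancels the factor $(1-1/\ell)^2$, leaving
$$\ell\,t_\ell^2\,\big|\mathbb E[Y_{\ell-1}-Y_\ell\mid\mathcal F_\ell]\big|\lesssim t_\ell|C_{12}|+\Big|\sum_{l\ge3}C_{12l}a_l\Big|+\Big|\sum_{l\ge3}\frac{C_{1l}C_{2l}}{(1-\theta_l)^2}\Big| .$$

For the middle term, apply Cauchy–Schwarz and average over the choice of the pair $(1,2)$. By Lemma 4.3 and Theorem 5.1(2), its second moment is
$$O(t_\ell^4/\ell)\cdot\mathbb E\sum_la_l^2\lesssim t_\ell^7.$$

The last term is an entry of $AWA$, where $A$ is the off-diagonal part of $C$ and $W$ is a bounded diagonal matrix. Lemma 4.1(a) gives $\|A\|_{\rm op}\lesssim t_\ell$, so $\|AWA\|_F\lesssim t_\ell\|A\|_F$. By exchangeability, this term has $L^2$ norm $O(t_\ell^3/\sqrt k)$.

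The conditional means therefore have $L^2$ norm $O\big((t_\ell/\sqrt k+t_\ell^{3/2})/\ell\big)$. The centered increments are orthogonal. Summing over $\ell>s$ gives
$$\|Y_s+\kappa(x_1,x_2)\|_2\lesssim s^{-1/2}+t/\sqrt k+t^{3/2}\lesssim\zeta/\sqrt k.\qquad∎$$

**Lemma 7.2.** Let $\Xi_i=\theta_i-t+t^2\sum_{j\ne i}H(x_i,x_j)$. Then $\|\Xi_i\|_2\lesssim t^{3/2}\zeta$.

*Proof.* We have $\|\mathbb E[\Xi_1\mid x_1]\|_2=b_s\lesssim t^2$. On good samples, $\Xi_1$ differs from a function of $x^{-j}$ by
$$\frac{C_{1j}}{1-\theta_j}+t^2\kappa(x_1,x_j).$$
By Lemma 7.1, this difference has $L^2$ norm $O(t^2\zeta/\sqrt k)$. Fact 2.2 gives $\mathbb E\operatorname{Var}(\Xi_1\mid x_1)\lesssim st^4\zeta^2/k=t^3\zeta^2$. ∎

*Proof of Theorem 1.2.* The hypotheses imply that $s$ is eventually admissible, that $\zeta\to0$, and that $\sigma^2=\Theta(kt^2)$. Let $F$ be as in Lemma 6.1. It equals $\log\widehat Z$ with probability $1-o(1)$.

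By Lemma 7.2, for $\ell\ge s$,
$$\mathbb E_\ell(\theta_1-t_\ell)^2=\chi k^2/\ell^3+O(t_\ell^3\zeta).$$
So (7) gives $\mathbb EF=-\sigma^2/2+O(kt^2\zeta)$. Take $\beta=-\mathbb EF$.

Let $U=-t^2\sum_{i<j}H(x_i,x_j)$. By (6), on good samples $F-U$ differs from a function of $x^{-j}$ by $\Xi_j+O(t|\theta_j-t|)$. Fact 2.2 gives
$$\operatorname{Var}(F-U)\lesssim st^3\zeta^2=o(\sigma^2).$$

It remains to treat $U$, which has mean zero and variance $(1-1/s)\sigma^2$. In Fact 2.4 we have $\mathbb EG^2\le k^{-2}\mathbb EH^2$ and $\mathbb EH^4\le4\mathbb EH^2$. The ratio there is at most $(1+4k^2/s)/\chi$, which tends to zero. ∎

## 8 A Lower Bound on Complete Graphs

Let $\mathcal G$ be the multigraph formed by $s$ independent uniform edges of $K_n$. Put $D=2s/n$, so that $\log n\ll D\ll n^{1/4}$. In particular $n^{-1/2}=o(D^{-2})$. We show that a uniform spanning tree of $\mathcal G$ has too many leaves.

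**Lemma 8.1.** Under $\widetilde\mu$, a fixed vertex $v$ is a leaf with probability
$$\exp(-1)\Big(1+\frac{1+o(1)}{2D^2}\Big).$$

*Proof.* Let $d\sim\operatorname{Bin}(s,2/n)$ be the degree of $v$. Given $d$, the graph $\mathcal G'=\mathcal G-v$ has $s-d$ independent uniform edges. The neighbors $w_1,\dots,w_d$ of $v$ are independent, uniform, and independent of $\mathcal G'$.

By scalar and matrix Chernoff bounds [Tro12], the following hold with probability $1-O(n^{-10})$: the degree $d$ lies in $[D/2,2D]$, and the nontrivial Laplacian eigenvalues of $\mathcal G$ and $\mathcal G'$ are $(1+o(1))D$. We condition on $d$ in this range. The exceptional events contribute less than every error term below.

Let $P$ be the pseudoinverse of the Laplacian of $\mathcal G'$. Then $P_{ww}=(1+o(1))/D$ uniformly in $w$, and the mean square entry of $P$ is $O(1/(nD^2))$. Put $y_w=P_{ww}/(1+P_{ww})$, and let $y$ be the average of the $y_w$.

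*Step 1: the leaf probability in terms of $y$.* Write $\mathcal T$ for the tree count, and let $\Gamma_{ij}=P_{w_iw_j}$. The matrix-tree theorem and the matrix determinant lemma give
$$\mathcal T(\mathcal G)=\mathcal T(\mathcal G')\,\det(\mathrm{Id}+\Gamma)\;\mathbf 1^\top(\mathrm{Id}+\Gamma)^{-1}\mathbf 1 .$$
To see this, add a multiple of the all-ones matrix to the Laplacian of $\mathcal G'$, apply the lemma, and let the multiple tend to zero. Exactly $d\,\mathcal T(\mathcal G')$ of these trees have $v$ as a leaf.

The off-diagonal part $\Gamma'$ of $\Gamma$ satisfies $\mathbb E\|\Gamma'\|_F^2\lesssim1/n$. Removing it changes the log-determinant by at most $\|\Gamma'\|_F^2/2$, and the inverse by at most $\|\Gamma'\|_F$ in operator norm. So, given $\mathcal G'$ and $d$, the leaf probability is
$$\mathbb E\left[\frac{\prod_i(1-y_{w_i})}{1-\frac1d\sum_iy_{w_i}}\right]+O(n^{-1/2}).$$

Expand the reciprocal of the denominator around $1-y$. Since $|y_w-y|=o(1/D)$, the quadratic remainder is $o(D^{-2})$. The linear term is $o(D^{-2})$ as well, because
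$$\mathbb E\Big[(y_{w_1}-y)\prod_i(1-y_{w_i})\Big]=-(1-y)^{d-1}\operatorname{Var}(y_{w_1}).$$
Thus the conditional leaf probability is $(1-y)^{d-1}+o(D^{-2})$.

*Step 2: the value of $y$.* Add one more uniform edge $uw$ to $\mathcal G'$. Its leverage score in the new graph is $\varrho/(1+\varrho)$, where $\varrho=P_{uu}+P_{ww}-2P_{uw}$. The leverage scores sum to $n-2$. By exchangeability, this score has mean $(2/D)(1+O(1/n))$.

Dropping $P_{uw}$, and taking $u,w$ independent, changes the mean by $O(1/(D\sqrt n))=o(D^{-3})$. The score then becomes
$$\frac{y_u+y_w-2y_uy_w}{1-y_uy_w},$$
whose average over $u,w$ is $2(y-y^2+y^3)+o(D^{-3})$. Therefore
$$\mathbb E\frac y{1+y}=\frac1D+o(D^{-3}).$$

By the Sherman–Morrison formula, deleting an edge adds to $P$ a positive semidefinite matrix of trace $O(D^{-2})$. It thus changes $y$ by $O(1/(nD^2))$. Fact 2.2 gives $\operatorname{Var}y\lesssim1/(nD^3)=o(D^{-6})$. Hence
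$$\mathbb E|y-y_0|=o(D^{-3}),\qquad\text{where }y_0=\frac1{D-1}.$$

*Step 3: averaging over $d$.* The function $(1-y)^{d-1}$ is $O(D)$-Lipschitz in $y$. So, up to $o(D^{-2})$, the leaf probability is
$$\mathbb E(1-y_0)^{d-1}=\frac{(1-2y_0/n)^s}{1-y_0}=\exp\Big(-1+\frac{y_0^2}2+o(D^{-2})\Big).$$
The last step uses $Dy_0=1+y_0$. ∎

*Proof of Theorem 1.4.* Let $f$ count leaves. Under $\mu$, a vertex is a leaf with probability $(1-1/n)^{n-2}=\exp(-1)+O(1/n)$. By Lemma 8.1, the two means of $f$ differ by $\Theta(n/D^2)=\omega(\sqrt n)$.

Deleting an edge changes the number of vertices of degree one by at most $2$. So Fact 2.1 gives $\operatorname{Var}f\le4n$ under $\mu$ and under every $\mu_x$.

On the spectral event above, all marginals of $\mu_x$ are $O(1/D)$. Then (2), Lemma 4.2 and Fact 2.2 give $\operatorname{Var}_x\mu_x(f)=O(n)$. Thus $f$ has variance $O(n)$ under both $\mu$ and $\widetilde\mu$. By Chebyshev's inequality, a threshold halfway between the means distinguishes the two laws with probability $1-o(1)$. ∎

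## A Deferred Proofs

*Proof of Lemma 2.3.* Let $\psi(u)=\exp(u)-1-u$. The modified logarithmic Sobolev inequality [BLM13, Theorem 6.6] states that, for every real $a$,
$$\operatorname{Ent}\big(\exp(aF)\big)\le\sum_j\mathbb E\big[\exp(aF)\,\psi\big(-a(F-F^{(j)})\big)\big].$$

Let $0<a\le\lambda$. Outside $B$, use $\psi(u)\le u^2$ for $|u|\le1$. On $B$, use $\psi(u)\le u^2\exp|u|$ and $\exp(aF)\le\exp(\lambda)\,\mathbb E\exp(aF)$. The right side is then at most
$$a^2\big(w+s\exp(2\lambda)\Pr[B]\big)\,\mathbb E\exp(aF)\le2wa^2\,\mathbb E\exp(aF).$$
So the derivative of $a^{-1}\log\mathbb E\exp(aF)$ is at most $2w$. Integrate from $0$ to $\lambda$ and apply Markov's inequality. ∎

*Proof of Lemma 6.2.* We first bound $\operatorname{Var}\widehat Z(X)$ under the weaker hypothesis $\tau_e\le8kp_e$.

Log-concavity gives $g(z)\le\exp\big(\sum_e\tau_e(z_e-1)\big)$. For a set $A$ of elements with positive marginals, take $z_e=1+1/\tau_e$ on $A$ and $z_e=1$ elsewhere. This gives the following approximate correlation bound; compare [AD20]:
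$$\Pr[A\subseteq T]\le\exp(|A|)\prod_{e\in A}\tau_e .$$

List $T$ in random order, and let $\rho_j$ be the density of its first $j$ elements with respect to $p^{\otimes j}$. Since $(k)_j\ge k^j\exp(-j)$, we have $\rho_j\le\Lambda^j$, where $\Lambda=8\exp(2)$.

The variable $\widehat Z(X)$ is the average of $\rho_k(X_I)$ over all $k$-sets $I\subseteq[S]$. If $|I\cap I'|=j$, then
$$\mathbb E[\rho_k(X_I)\rho_k(X_{I'})]=\mathbb E\rho_j^2\le\Lambda^j.$$
Taking $I,I'$ independent and uniform,
$$\mathbb E\widehat Z^2\le\mathbb E\Lambda^{|I\cap I'|}=\sum_j(\Lambda-1)^j\binom kj\frac{(k)_j}{(S)_j}\le\exp(\Lambda k^2/S).$$
So $\operatorname{Var}\widehat Z\lesssim k^2/S$, which gives the first claim.

For the second, let $e=X_j$. If $\tau_e=0$, the $j$th term of $L$ vanishes. Otherwise let $\widehat Z^e$ be the normalized count for the law of $T\setminus e$ given $e\in T$. Directly from the definitions,
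$$\widehat Z(X)\,\theta_j(X)=\frac{kh_e}S\,\widehat Z^e(X^{-j}).$$

For $k\ge2$, inequality (1) bounds the conditional marginal of each $e'$ by $4kp_{e'}\le8(k-1)p_{e'}$. So the variance bound applies to $\widehat Z^e$. For $k=1$ we have $\widehat Z^e=1$. Finally,
$$\theta_j-\frac{kh_e}S=\theta_j\big(1-\widehat Z\big)+\frac{kh_e}S\big(\widehat Z^e-1\big).$$
Summing absolute values over $j$ and taking expectations gives $\mathbb EL\lesssim k^2/\sqrt S$. ∎
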